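\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\ind}{\mathbb I}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\kl}{kl}

\title{Finding an Optimal Arm with Many Objectives:\\
Euclidean Gaps and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-arm identification can be cheaper with several objectives than with one, because each pull carries evidence about all of them. Known gains of this kind rely on favorable configurations of the means, or on the assumption that all objectives rank the arms in the same way. We show that no such structure is needed when the goal is to return one optimal arm. For Gaussian bandits with $K$ arms and $M$ objectives, we prove three results. (i) On every instance with distinct means, the characteristic time of finding a Pareto-optimal arm is at most a universal constant times $\sum_j\Delta_j^{-2}$, where $\Delta_j$ is the \emph{Euclidean} distance from arm $j$ to the nearest other optimal arm. The bound extends to every closed pointed preference cone, with sharp dependence on the cone. (ii) The minimax cost of finding an arm that no arm dominates by Euclidean distance $\varepsilon$ or more is
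$\Theta\big(K+K\varepsilon^{-2}\big(\log(1/\delta)+\sqrt{M\log(1/\delta)}\,\big)\big)$,
with universal constants. (iii) The gain requires both vector feedback and adaptive sampling. The upper bounds come from a randomized selection procedure that cuts the set of arms along cones of random aperture.
\end{abstract}

\section{Introduction}

Best-arm identification (BAI) asks how many noisy samples are needed to find an optimal arm. Two results summarize the scalar theory. The characteristic time of an instance is of order $\sum_j\Delta_j^{-2}$, where $\Delta_j$ is the gap between arm $j$ and the best arm \citep{garivier}. The worst-case cost of finding an $\varepsilon$-optimal arm with confidence $1-\delta$ is of order $K\varepsilon^{-2}\log(1/\delta)$ \citep{evendar,mannor}.

\citet{xue} ask when additional objectives make this problem easier. They show that squared gaps on different objectives can add up, which reduces the characteristic time by a factor as large as the number $M$ of objectives. Their formulas for this gain concern two arms and the limit $\delta\to0$. They also need favorable structure: balanced signs, aligned weights, or a known ranking common to all objectives. For recovering the whole Pareto set, some such condition is unavoidable. Their example $\mu_1-\mu_2=(1,\dots,1,\epsilon)$ has characteristic time $8/\epsilon^2$, although the arms are far apart.

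In that example it is easy to certify that arm~1 is optimal. All the cost goes into deciding the status of arm~2, which a learner who wants one optimal arm does not need to know. This suggests the question we study: \emph{if one optimal arm suffices, does evidence add up across objectives on every instance, and how much of the gain remains at a fixed confidence level?}

With two arms, one of them holds at least half of the squared distance between them in its favor, and that arm is cheap to certify. With more arms this relation has cycles, and every arm can be nearly dominated by a distant one. It is then unclear that any arm is cheap to certify, or that such an arm can be found cheaply. We prove both.
\begin{itemize}
\item The classical bound $O(\sum_j\Delta_j^{-2})$ holds for Pareto preferences with Euclidean gaps, with a constant independent of $K$ and $M$. For a general preference cone, the best constant is determined by two-arm instances up to a universal factor (Theorem~\ref{thm:gap}).
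\item We determine the minimax sample complexity of finding an $\varepsilon$-optimal arm, up to universal constants, for all $K$, $M$, $\varepsilon$ and $\delta\le1/10$ (Theorem~\ref{thm:minimax}). It improves on the reduction to scalar BAI by a factor of order $\min\{M,\sqrt{M\log(1/\delta)}\}$.
\item This improvement disappears under coordinate feedback. With many arms and small $\delta$, it also disappears under any fixed allocation (Propositions~\ref{prop:coord} and~\ref{prop:fixed}).
\end{itemize}

\section{Related Work}

\paragraph{Best-arm identification.}
The characteristic time was introduced for BAI by \citet{garivier}, and extended to problems with several correct answers by \citet{degenne}. These works express the complexity as an optimization problem. Our first theorem bounds its value. Median elimination \citep{evendar} and the lower bound of \citet{mannor} give the scalar minimax rate, which is the case $M=1$ of our second theorem.

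\paragraph{Multi-objective bandits.}
Most work on identification recovers the whole optimal set, for the Pareto order \citep{auer,crepon,xue} or for a cone \citep{ararat}. \citet{kone} study the return of at most $k$ optimal arms, so their case $k=1$ is our task. They allow dependent objectives, and their bound uses coordinatewise gaps, in which evidence does not add up. \citet{saad} do obtain Euclidean gaps for $K$ arms, under coordinate feedback and up to logarithmic factors. They assume that dominance totally orders the arms, so cycles do not arise. We remove that assumption, but we rely on independent Gaussian noise, as \citet{xue} do.

\paragraph{Testing and vector optimization.}
The term $\sqrt{M\log(1/\delta)}$ is the classical price of detecting a Gaussian signal of unknown direction \citep{ingster,baraud}, and our minimax lower bound adapts that argument. The matching upper bound cannot be obtained by simply testing dominance: at Euclidean separation $\varepsilon$, testing membership in an orthant takes $M/\varepsilon^2$ samples up to logarithms \citep{blanchard}. Our notion of $\varepsilon$-optimality is that of \citet{tanaka}, and our cuts resemble the enlarged cones of \citet{wierzbicki}. We also borrow random pivots from \citet{hoare}, random cut thresholds from metric decompositions \citep{bartal}, and multilevel sampling from \citet{giles}.

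\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $x_+$ for the coordinatewise positive part, and $L=\log(1/\delta)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

There are $K\ge2$ arms with unknown means $\mu_1,\dots,\mu_K\in\R^M$. A pull of arm $i$ returns an independent draw from $\mathcal N(\mu_i,I_M)$, and $\tau$ is the total number of pulls. Preferences are given by a closed convex cone $\cC\ne\{0\}$ that is pointed, meaning $\cC\cap(-\cC)=\{0\}$. Arm $j$ dominates arm $i$ if $\mu_j-\mu_i\in\cC\setminus\{0\}$. The undominated arms are called optimal and form the set $\cP(\bmu)$. The Pareto order is the case $\cC=\R_+^M$.

\paragraph{Exact identification.}
Here we assume that the mean vectors are distinct. Ties on individual objectives are allowed. An algorithm is $\delta$-correct if, on every such instance, it stops almost surely and returns an optimal arm with probability at least $1-\delta$. Following \citet{degenne}, the characteristic time $T(\bmu)$ is defined by
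\[
T(\bmu)^{-1}=\max_{i}\ \sup_{w}\ \inf_{\bnu:\,i\notin\cP(\bnu)}\ \frac12\sum_kw_k\|\mu_k-\nu_k\|^2,
\]
where $w$ ranges over probability vectors. Let $q_{ij}=\dist(\mu_j-\mu_i,\cC)$. The cheapest way to make $j$ dominate $i$ moves only these two arms, and costs $q_{ij}^2/(2/w_i+2/w_j)$. Hence $T=\min_iT_i$, where
\begin{equation}\label{eq:Ti}
T_i(\bmu)=\min\Big\{\sum_kn_k:\ n\in(0,\infty)^K,\ \frac1{n_i}+\frac1{n_j}\le\frac{q_{ij}^2}2\ \text{ for all }j\ne i\Big\},
\end{equation}
and $T_i=\infty$ if $i$ is dominated. Feasibility forces $n_j\ge2/q_{ij}^2$. The choice $n_j=4/q_{ij}^2$, $n_i=\max_{j\ne i}n_j$ is feasible. Therefore
\begin{equation}\label{eq:sandwich}
2\sum_{j\ne i}q_{ij}^{-2}\le T_i(\bmu)\le8\sum_{j\ne i}q_{ij}^{-2}.
\end{equation}
For the Pareto order, $q_{ij}=\|(\mu_i-\mu_j)_+\|$. Adding an objective therefore never increases $T$.

\paragraph{Approximate identification.}
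For the Pareto order, arm $i$ is \emph{$\varepsilon$-optimal} if no arm $j$ satisfies both $\mu_j\ge\mu_i$ coordinatewise and $\|\mu_j-\mu_i\|\ge\varepsilon$. Such an arm lies within distance $\varepsilon$ of an optimal arm. An algorithm is $(\varepsilon,\delta)$-PAC if it returns an $\varepsilon$-optimal arm with probability at least $1-\delta$ for every $\bmu\in\R^{K\times M}$.

\section{A Euclidean Bound for Every Instance}

Define the Euclidean gaps and their total complexity by
\[
\Delta_j=\min_{i\in\cP(\bmu)\setminus\{j\}}\|\mu_i-\mu_j\|,\qquad H(\bmu)=\sum_j\Delta_j^{-2},
\]
with $\Delta_j=\infty$ if $j$ is the only optimal arm. For $M=1$ this is the classical complexity. The cone enters through
\[
|x|_\cC=\max\{\dist(x,\cC),\dist(x,-\cC)\},\qquad\alpha=\min_{\|x\|=1}|x|_\cC\in(0,1].
\]
For the Pareto order, $\alpha^2\ge1/2$ in every dimension.

\begin{theorem}[Squared gaps add up on every instance]\label{thm:gap}
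For all $K$, $M$ and $\cC$, and every instance with distinct means,
\[
T(\bmu)\lesssim\alpha^{-2}H(\bmu).
\]
Conversely, every $\cC$ has a two-arm instance with $T(\bmu)\ge4\alpha^{-2}H(\bmu)$.
\end{theorem}

For the Pareto order, Theorem~\ref{thm:gap} gives $T\lesssim H$. This extends to $K$ arms the rate $\|\mu_1-\mu_2\|^{-2}$ that \citet{xue} derive under a common ranking, and it needs no such assumption. If the optimal arm is unique, then $T\ge2H$ by Eq.~(\ref{eq:sandwich}), so the bound is tight. With several optimal arms, $T$ can be much smaller than $H$. Linear and lexicographic preferences lie outside the theorem: the closure of their cone is a half-space, for which $\alpha=0$ when $M\ge2$.

\paragraph{A cyclic example.}
Take the Pareto order with $K=M$ and
\begin{equation}\label{eq:saw}
\mu_{i,m}=\frac{(m-i)\bmod K}K,\qquad\text{so that}\qquad\mu_{i+1}-\mu_i=e_i-\tfrac1K\mathbf1,
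\end{equation}
with indices modulo $K$. All arms are optimal and $H\asymp K$. Yet each arm is within $K^{-1/2}$ of being dominated by its successor. The terms of Eq.~(\ref{eq:sandwich}) therefore cannot be bounded one at a time by the terms of $H$. Here $q_{i,i+r}^2=(K-r)r^2/K^2$, and the sum gives $T\asymp K$. By comparison, each single objective has characteristic time of order $K^2$, and the bound of \citet{kone} is of order $K^3$ up to logarithms.

The proof of Theorem~\ref{thm:gap} uses a comparison function that is antisymmetric, and that grows quadratically along every improving direction.

\begin{lemma}[Comparison function]\label{lem:gauge}
There is a continuous odd function $g_0:\R^M\to\R$ such that, for every $\theta\in[0,1]$, the function $g_\theta(x)=g_0(x)-\theta\dist^2(x,\cC)$ has the following properties.
\begin{enumerate}
\item[(a)] $g_\theta(x+c)\ge g_\theta(x)+\alpha^2\|c\|^2/4$ for all $x\in\R^M$ and $c\in\cC$.
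\item[(b)] If $g_\theta(y)\le0$, then $g_\theta(y+e)\le g_\theta(y)+18\dist(y,\cC)\|e\|+\frac92\|e\|^2$ for all $e\in\R^M$.
\end{enumerate}
\end{lemma}

Given a pivot arm $p$, a \emph{cut} keeps the arms $j$ with $g_\theta(\mu_j-\mu_p)>0$. By (a), a cut that keeps an arm also keeps all its dominators. By antisymmetry, a random pivot removes at least half of the arms on average. Finally, a random aperture $\theta$ leaves few removed arms near the boundary of the cut. This makes the last pivot cheap to certify.

A standard explore-then-verify argument shows that the bound is achievable.

\begin{proposition}[Attainability]\label{prop:attain}
For every $\zeta>0$ there are $\delta$-correct algorithms such that $\limsup_{\delta\downarrow0}\E_{\bmu}[\tau]/L\le(1+\zeta)T(\bmu)$ on every instance with distinct means.
\end{proposition}

\section{Identification Gains at Every Confidence Level}

The characteristic time ignores the cost of learning which arm to certify and which objectives to use. We now account for that cost. From here on the order is Pareto.

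\subsection{The Minimax Rate}

\begin{theorem}[Minimax sample complexity]\label{thm:minimax}
For all $K\ge2$, $M\ge1$, $\varepsilon>0$ and $\delta\in(0,1/10]$,
\[
\inf_{(\varepsilon,\delta)\text{-PAC}}\ \sup_{\bmu}\ \E_{\bmu}[\tau]\ \asymp\ K\left(1+\frac{L+\sqrt{ML}}{\varepsilon^2}\right).
\]
Algorithm~\ref{alg:cuts} attains the upper bound. The lower bound holds even if the means are known to be totally ordered by coordinatewise $\le$.
\end{theorem}

Finding an optimal arm thus costs no more than $K$ tests of whether two arms differ by $\varepsilon$. Knowing a common ranking saves only a constant factor in the worst case.

To compare different values of $M$, write $\varepsilon=\varepsilon_0\sqrt M$, so that $\varepsilon_0$ is a root-mean-square tolerance per objective. Median elimination on the sum of the objectives uses $O(K+KL/\varepsilon_0^2)$ pulls, the same as with one objective. The optimal rate is
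\[
K+\frac K{\varepsilon_0^2}\left(\frac LM+\sqrt{\frac LM}\right).
\]
For small $\varepsilon_0$, the gain from $M$ objectives is therefore $\Theta(\min\{M,\sqrt{ML}\})$. It is of order $\sqrt M$ at constant confidence. It reaches order $M$ only when $\delta$ is exponentially small in $M$.

\subsection{The Gain Requires Vector Feedback and Adaptivity}

Under coordinate feedback, a pull reveals one chosen objective of one chosen arm.

\begin{proposition}[Coordinate feedback]\label{prop:coord}
Let $\varepsilon\le1$ and $\delta\le1/10$, and restrict the means to $[0,1]^M$. The minimax expected number $N^{\mathrm{co}}$ of coordinate pulls satisfies
\[
\frac{KML}{\varepsilon^2}\lesssim N^{\mathrm{co}}\lesssim\frac{KML}{\varepsilon^2}\log^5\frac{2M}\varepsilon .
\]
\end{proposition}

\begin{proposition}[Fixed allocations]\label{prop:fixed}
Let $K\ge4$, $M\ge2$ and $\delta\le K^{-4}$. Under vector feedback, any $(\varepsilon,\delta)$-PAC algorithm with deterministic pull counts makes $\Omega(K\min\{K,M\}L/\varepsilon^2)$ pulls.
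\end{proposition}

The first lower bound equals $KL/\varepsilon_0^2$, and so does the second when $K\ge M$. In these cases additional objectives bring no gain. For $K=M$ and $\delta=K^{-4}$, adaptivity improves the minimax rate by a factor polynomial in $K$. In scalar BAI, uniform sampling is minimax optimal at this confidence level.

\section{Attaining the Minimax Rate}\label{sec:alg}

We implement the random cuts with noisy data. Let $\eta=c_0\delta\le1/4$, where $c_0$ is a small universal constant, and let $\ell=\log(1/\eta)$.

\paragraph{A smoothed comparison function.}
Fix an arm $j$ and a pivot $p$, and put $x=(\mu_j-\mu_p)/\varepsilon$ and $D=1+\|x\|^2$. A \emph{batch} consists of $n_0=\lceil2(\ell+\sqrt{M\ell})/\varepsilon^2\rceil$ fresh pulls of $j$ and $n_0$ fresh pulls of $p$. The difference of the two sample means, divided by $\varepsilon$, is $X=x+\sigma Z$. Here $Z\sim\mathcal N(0,I_M)$ and $\sigma^2=2/(n_0\varepsilon^2)$, so
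\begin{equation}\label{eq:sigma}
\sigma^2\le1/\ell,\qquad M\sigma^4\le1/\ell .
\end{equation}
For $\theta\in[0,1/2]$ define
\[
f_\theta(y)=\sum_m\big(y_m|y_m|-\theta y_m^2\big),\qquad u_\theta(x)=\E f_\theta(x+\sigma Z)+\theta M\sigma^2 .
\]
Each summand of $f_\theta$ has derivative at least $|y_m|$. It therefore increases by at least $t^2/4$ over any interval of length $t$. Consequently,
\begin{equation}\label{eq:u}
u_0\text{ is odd},\qquad u_\theta(x)=u_0(x)-\theta\|x\|^2,\qquad u_\theta(x+c)\ge u_\theta(x)+\tfrac14\|c\|^2\quad(c\ge0).
\end{equation}
Smoothing preserves the properties that a cut needs. We can therefore cut along $u_\theta$ itself, which has an unbiased estimator, and never estimate the nonsmooth function $f_\theta$. Below we write $u=u_\theta(x)$.

\begin{lemma}[Estimation]\label{lem:est}
There are two procedures with the following guarantees for all $x$ and $\theta$.
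\begin{enumerate}
\item[(a)] \textsc{Scale} uses one batch and does not depend on $\theta$. It returns $V\ge1$ with $\E V\lesssim D$ and $\E[1/V]\lesssim1/D$.
\item[(b)] For $h>0$ and $\lambda\ge1$, $\textsc{Est}(h,\lambda)$ returns $\hat u$ with $\Prob(|\hat u-u|>h)\le\eta^\lambda$. Its number $N$ of batches satisfies $(\E N^2)^{1/2}\lesssim1+\lambda^2D/h^2$.
\end{enumerate}
\end{lemma}

\paragraph{Testing an arm against a cut.}
The procedure $\textsc{Test}(j,p,\theta,s)$ has an integer parameter $s\ge1$ and two stages. Every call to \textsc{Scale} or \textsc{Est} uses fresh batches.
\begin{enumerate}
\item \emph{Screening.} Draw $V$ from \textsc{Scale} and set $i_0=\lceil\log_2V\rceil$. For $i=i_0,i_0-1,\dots,0$, let $h_i=2^i/32$ and $\hat u=\textsc{Est}(h_i,s+i+1)$. If $\hat u<1/4-h_i$, reject. Otherwise, if $\hat u\ge4h_i$, go to confirmation with $h=h_i$. At $i=0$, one of these two cases must occur.
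\item \emph{Confirmation.} Draw $V'$ from \textsc{Scale}, and set
\[
k^*=\Big\lceil\log_2\Big(2+\frac K{1+V'/h^2}\Big)\Big\rceil,\qquad\beta_k=\frac{3h}{k+1}.
\]
For $k=1,\dots,k^*$, let $\hat u=\textsc{Est}\big((\beta_{k-1}-\beta_k)/2,\,s+k\big)$, and reject if $\hat u<(\beta_{k-1}+\beta_k)/2$. If no step rejects, accept.
\end{enumerate}
Cheap comparisons are confirmed many times, and expensive ones only a few times. This is how the algorithm avoids a factor of $\log K$.

\begin{lemma}[Testing]\label{lem:test}
Let $N$ be the number of batches used by $\textsc{Test}(j,p,\theta,s)$.
\begin{enumerate}
\item[(a)] Fix $\theta$. If $u\ge1/4$, the test rejects with probability at most $\eta^s$. If $u\le0$, it accepts with probability at most $\eta^s$.
\end{enumerate}
If $\theta$ is uniform on $[0,1/2]$, then for every $x$:
\begin{enumerate}
\item[(b)] $\Prob(u\le0\text{ and the test accepts})\lesssim\eta/K$;
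\item[(c)] $\E[N\,\ind\{\text{the test rejects}\}]\lesssim s^2$;
\item[(d)] $N=N'+N''$ for some $N',N''\ge0$ with $\E N'\lesssim s^2$ and $\E[(N'')^2]\lesssim s^4K$.
\end{enumerate}
\end{lemma}

\paragraph{The algorithm.}
Given cuts $(p_1,\theta_1),\dots,(p_r,\theta_r)$, a \emph{challenge} by arm $j$ runs the procedures $\textsc{Test}(j,p_s,\theta_s,s)$, $s\le r$, concurrently. At tick $n=1,2,\dots$, each unfinished test $s$ with $s^2\mid n$ takes one batch. The challenge fails as soon as one test rejects. It succeeds if all tests accept, and in particular if $r=0$.

\begin{algorithm}[ht]
\caption{Random Cone Cuts}\label{alg:cuts}
\begin{algorithmic}[1]
\Loop
\State Start a new trial with no cuts: $r\gets0$
\For{$t=1,\dots,6K$}
\State Draw an arm $J$ uniformly at random and run a challenge by $J$
\If{it succeeds}
\State $r\gets r+1$; $p_r\gets J$; draw $\theta_r$ uniformly from $[0,1/2]$
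\EndIf
\EndFor
\State \emph{Sweep:} run one challenge by every arm, without adding cuts
\If{all $K$ challenges fail} \Return $p_r$ \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Conclusion and Future Work}

When one optimal arm suffices, squared gaps add up across objectives without any assumption on how the objectives rank the arms. In the worst case, the preference cone matters only through its two-arm constant $\alpha$. For the Pareto order, the minimax gain from $M$ objectives is $\Theta(\min\{M,\sqrt{M\log(1/\delta)}\})$.

Two questions remain open. Our instance-dependent bound is asymptotic in $\delta$, and we do not know whether one algorithm attains roughly $K+H(\bmu)(L+\sqrt{ML})$ on all instances. We also do not know the finite-confidence minimax rate for general cones.

\appendix

\section{Proof of Lemma~\ref{lem:gauge}}

Write $a(x)=\dist(x,-\cC)$, $b(x)=\dist(x,\cC)=a(-x)$, and $|x|=|x|_\cC$. The functions $a$ and $b$ are sublinear, so $|\cdot|$ is a norm with $\alpha\|x\|\le|x|\le\|x\|$. Adding an element of $\cC$ to $x$ cannot decrease $a$ or increase $b$.

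\paragraph{Step 1: improvements cannot cancel.}
Let $c_1,\dots,c_n\in\cC$ have sum $z$. For any signs $\xi_k$, both $z+\sum_k\xi_kc_k$ and $z-\sum_k\xi_kc_k$ lie in $\cC$. Hence $|\sum_k\xi_kc_k|\le a(z)\le|z|$. Averaging over uniform signs gives
\begin{equation}\label{eq:cotype}
\alpha^2\sum_k\|c_k\|^2=\alpha^2\,\E\Big\|\sum_k\xi_kc_k\Big\|^2\le|z|^2 .
\end{equation}

\paragraph{Step 2: a strictly increasing function.}
Define
\[
F(x)=\sup\Big\{\alpha^2\sum_k\|c_k\|^2-2\Big|x-\sum_kc_k\Big|^2\Big\},
\]
where the supremum is over finite sequences in $\cC$, including the empty one. Appending $c\in\cC$ to a sequence shows that $F(x+c)\ge F(x)+\alpha^2\|c\|^2$.

Put $t=|x-\sum_kc_k|$. By Eq.~(\ref{eq:cotype}), the value of a sequence is at most $(|x|+t)^2-2t^2$. This is always at most $2|x|^2$, and it is at most $-2|x|^2$ when $t\ge3|x|$. The empty sequence has value $-2|x|^2$. Thus $|F(x)|\le2|x|^2$, and the supremum may be restricted to $t\le3|x|$. Using the same sequences at $x+e$ gives $F(x+e)\ge F(x)-12|x||e|-2|e|^2$. Exchanging $x$ and $x+e$ then yields
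\[
|F(x+e)-F(x)|\le12|x||e|+14|e|^2 .
\]

\paragraph{Step 3: the comparison function.}
Set
\[
g_0(x)=a(x)^2-b(x)^2+\tfrac18\big(F(x)-F(-x)\big).
\]
This function is continuous and odd. Part (a) follows from Step~2, because $a^2-(1+\theta)b^2$ is nondecreasing along $\cC$. Bounding the three terms of $g_\theta$ in turn gives
\[
g_\theta(y+e)-g_\theta(y)\le\big(2|y||e|+|e|^2\big)+4|y||e|+\big(3|y||e|+\tfrac72|e|^2\big)\le9|y|\|e\|+\tfrac92\|e\|^2 .
\]
For (b), it remains to show that $g_\theta(y)\le0$ implies $|y|\le2b(y)$. This is clear if $a(y)\le b(y)$. Otherwise $|y|=a(y)$, and $0\ge g_\theta(y)\ge|y|^2/2-2b(y)^2$. \qed

\section{Proof of Theorem~\ref{thm:gap}}

Suppose first that $\cP(\bmu)=\{i\}$. Then $i$ dominates every other arm, so $q_{ij}=|\mu_j-\mu_i|_\cC\ge\alpha\Delta_j$. The claim follows from Eq.~(\ref{eq:sandwich}). We may therefore assume that all weights $w_j=\Delta_j^{-2}$ are positive. Write $w(S)=\sum_{j\in S}w_j$.

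\paragraph{Step 1: a random optimal arm.}
Let $S_1$ be the set of all arms. While $S_r\ne\emptyset$, draw $p_r\in S_r$ with probability proportional to $w$, and independently draw $\theta_r$ uniformly from $[0,1]$. Put
\[
S_{r+1}=\{j\in S_r:\ g_{\theta_r}(\mu_j-\mu_{p_r})>0\}.
\]
Each round removes its pivot, so the process ends. Since $g_\theta\le g_0$ and $g_0$ is odd, $g_\theta(\mu_j-\mu_p)$ and $g_\theta(\mu_p-\mu_j)$ cannot both be positive. Hence $\E[w(S_{r+1})\mid S_r]\le w(S_r)/2$, and
\begin{equation}\label{eq:halve}
\E\sum_rw(S_r)\le2H(\bmu).
\end{equation}
Let $i$ be the last pivot. Then $g_{\theta_r}(\mu_i-\mu_{p_r})\ge0$ in every round. By Lemma~\ref{lem:gauge}(a), an arm dominating $i$ would never be removed. So $i$ is optimal, and $\|\mu_j-\mu_i\|\ge\Delta_j$ for every $j\ne i$.

\paragraph{Step 2: a cut separates the removed arms from $i$.}
Suppose that $j\ne i$ is removed in round $r$. Write $g=g_{\theta_r}$, $x=\mu_i-\mu_{p_r}$, $y=\mu_j-\mu_{p_r}$, $q=q_{ij}$, and $A_j=\alpha^2\Delta_j^2$. Then $g(x)\ge0\ge g(y)$.

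Let $c$ be the projection of $y-x$ onto $\cC$, and let $e=c-(y-x)$. Then $x+c=y+e$ and $\|e\|=q$. Since $c\perp e$, we also have $\|c\|^2\ge\Delta_j^2-q^2$. Both parts of Lemma~\ref{lem:gauge} now give
\[
\tfrac14(A_j-q^2)\le g(x+c)=g(y+e)\le-|g(y)|+18\dist(y,\cC)\,q+\tfrac92q^2 .
\]
So either $5q^2\ge A_j/8$, or $18\dist(y,\cC)\,q\ge|g(y)|+A_j/8$. In both cases
\begin{equation}\label{eq:charge}
\frac1{q_{ij}^2}\le\frac{40}{A_j}+\frac{324\dist^2(y,\cC)}{(|g_{\theta_r}(y)|+A_j/8)^2}\,\ind\{g_{\theta_r}(y)\le0\}.
\end{equation}

\paragraph{Step 3: averaging over the aperture.}
The right side of Eq.~(\ref{eq:charge}) does not involve $i$ or any later round. We charge it to every $j\in S_r$. Given $S_r$ and $p_r$, the map $\theta\mapsto g_\theta(y)$ is affine with slope $-\dist^2(y,\cC)$. The expected charge is therefore at most
\[
\frac{40}{A_j}+324\int_0^\infty\frac{dv}{(v+A_j/8)^2}=\frac{2632\,w_j}{\alpha^2}.
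\]
By Eq.~(\ref{eq:halve}), $\E\sum_{j\ne i}q_{ij}^{-2}\le5264\,\alpha^{-2}H(\bmu)$. Some optimal arm does at least as well as this average, and Eq.~(\ref{eq:sandwich}) completes the upper bound.

For the converse, take two arms with $\|\mu_1-\mu_2\|=1$ and $|\mu_1-\mu_2|_\cC=\alpha$. Then $H\le2$, and Eq.~(\ref{eq:Ti}) gives $T=8/\alpha^2$. \qed

\section{Proof of Proposition~\ref{prop:attain}}

The algorithm runs independent phases $k=1,2,\dots$. Phase $k$ first pulls each arm $\lceil2^k\sqrt L\rceil$ times and forms the empirical instance $\hat\bmu$. If $T(\hat\bmu)>2^kL$, the phase ends. Otherwise, let $i$ and $\hat n$ attain $T(\hat\bmu)$ in Eq.~(\ref{eq:Ti}). For $j\ne i$, choose a unit vector $v_j$ in the dual cone of $\cC$ with $\langle v_j,\hat\mu_i-\hat\mu_j\rangle=\hat q_{ij}$. Pull each arm $l$ afresh $\lceil(1+\zeta)(L+k)\hat n_l\rceil$ times, with sample mean $\bar X_l$. Return $i$ if
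\[
\langle v_j,\bar X_i-\bar X_j\rangle>\hat q_{ij}/\sqrt{1+\zeta}\qquad\text{for all }j\ne i .
\]

Given $\hat\bmu$, the $j$th statistic is Gaussian with variance at most $\hat q_{ij}^2/(2(1+\zeta)(L+k))$. If $j$ dominates $i$, its mean is nonpositive. So phase $k$ returns a dominated arm with probability at most $e^{-L-k}$. These probabilities sum to less than $\delta$.

Fix $\bmu$ and $\zeta'>0$. In the rest of this proof, constants may depend on $\bmu$, $\zeta$ and $\zeta'$. For small $\rho>0$, the event $\max_l\|\hat\mu_l-\mu_l\|\le\rho$ implies $T(\hat\bmu)\le T(\bmu)+\zeta'$, by continuity of the distances $q$. It then implies $\hat q_{ij}^2\ge2/(T(\bmu)+\zeta')$. Each statistic has mean at least $\hat q_{ij}-2\rho$, which for small $\rho$ exceeds its threshold by a fixed fraction of $\hat q_{ij}$.

It follows that the stopping probability of phase $k$ tends to one as $k\to\infty$, so the algorithm is $\delta$-correct. For large $L$, each phase satisfies the event above and stops, except with probability $\pi=O(e^{-c\sqrt L})$. Phase $k$ always costs $O(k2^kL^2)$. Therefore
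\[
\E\tau\le(1+\zeta)(T(\bmu)+\zeta')L+o(L)+O(\pi L^2)+\sum_{k\ge2}\pi^{k-1}O(k2^kL^2).
\]
Divide by $L$, let $\delta\downarrow0$, and then let $\zeta'\downarrow0$. \qed

\section{Proof of Lemma~\ref{lem:est}}

From one batch, form $Y=f_\theta(X)+\theta M\sigma^2$ and $Q=\|X\|^2-M\sigma^2$. Their means are $u$ and $D-1$. As functions of $Z$, both have squared gradient norm at most
\[
9\sigma^2\|X\|^2\le18\sigma^2\|x\|^2+18\sigma^4\|Z\|^2 .
\]
We use the Maurey--Pisier inequality \citep{pisier}: an integrable $C^1$ function $\phi$ of a standard Gaussian vector satisfies $\E e^{t(\phi-\E\phi)}\le\E\exp(\pi^2t^2\|\nabla\phi\|^2/8)$. By Eq.~(\ref{eq:sigma}), for $|t|\le\ell/10$ and $\phi\in\{Y,Q\}$,
\[
\E e^{t(\phi-\E\phi)}\le e^{23t^2\sigma^2\|x\|^2}(1-46t^2\sigma^4)^{-M/2}\le e^{46t^2D/\ell}.
\]
Chernoff's bound shows that the average of $n$ independent copies deviates from its mean by more than $h$ with probability at most
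\begin{equation}\label{eq:bern}
2\exp\big(-c\,n\ell\min\{h^2/D,\,h\}\big),
\end{equation}
where $c>0$ is universal.

\textsc{Scale} returns $V=1+|Q|$. Since $\operatorname{Var}Q=4\sigma^2\|x\|^2+2M\sigma^4\le4D$, we have $\E V^2\lesssim D^2$. By Eq.~(\ref{eq:bern}), $\Prob(V<D/2)\le2e^{-c\ell D/4}$. Together with $V\ge1$, this gives $\E[1/V]\lesssim1/D$.

Let $A$ be a large universal constant. $\textsc{Est}(h,\lambda)$ draws $V$ and sets $W=2V+A\lambda$. It returns the average of $n=\lceil A\lambda(W/h^2+1/h)\rceil$ fresh copies of $Y$. The event $W<D$ requires $D>A\lambda$ and $V<D/2$, so it has probability at most $2e^{-cA\lambda\ell/4}$. When $W\ge D$, Eq.~(\ref{eq:bern}) bounds the error probability by $2e^{-cA\lambda\ell}$. For large $A$, the two bounds sum to at most $\eta^\lambda$. Finally,
\[
(\E n^2)^{1/2}\lesssim1+\lambda(D+\lambda)/h^2+\lambda/h\lesssim1+\lambda^2D/h^2 ,
\]
which proves (b). \qed

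\section{Proof of Lemma~\ref{lem:test}}

Call an estimate \emph{accurate} if its error is at most the requested precision.

\paragraph{Part (a).}
Some estimate is inaccurate with probability at most $\sum_{i\ge0}\eta^{s+i+1}+\sum_{k\ge1}\eta^{s+k}\le\eta^s$. An accurate screening step rejects only if $u<1/4$, and starts confirmation only if $u\ge3h=\beta_0$. For an accurate confirmation step $k$,
\begin{equation}\label{eq:bands}
u\ge\beta_{k-1}\ \Longrightarrow\ \text{step $k$ passes}\ \Longrightarrow\ u\ge\beta_k>0 .
\end{equation}
Both claims follow.

\paragraph{The cost of screening.}
Let $R=\sum_i\big(1+(i+1)^2D4^{-i}\big)$, where the sum is over the visited levels. We claim that
\begin{equation}\label{eq:R}
\E R\lesssim1 .
\end{equation}
Condition on $\theta$ and $V$. Let $l$ be the largest integer in $[0,i_0]$ with $5h_l<|u|$, or $l=0$ if there is none. Then $2^l\gtrsim\min\{V,1+|u|\}$. The levels $i\ge l$ contribute $O(1+i_0-l+D2^{-3l/2})$.

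Screening continues past level $l$ only if $|\hat u|\le4h_l$ there. If $l\ge1$, this requires an inaccurate estimate, which has probability at most $4^{-l}$. The levels below $l$ then contribute $O(l+D)$. Therefore
\[
\E[R\mid\theta,V]\lesssim1+\sqrt{\frac V{1+|u|}}+\frac DV+\frac D{(1+|u|)^{3/2}} .
\]
By Eq.~(\ref{eq:u}), $u$ is uniform on an interval of length $(D-1)/2$. Hence $\E(1+|u|)^{-1/2}\lesssim D^{-1/2}$ and $\E(1+|u|)^{-3/2}\lesssim1/D$. (Both bounds are trivial for $D\le2$.) Since $V$ is independent of $\theta$, Lemma~\ref{lem:est}(a) gives Eq.~(\ref{eq:R}).

By Lemma~\ref{lem:est}(b), screening uses $O(s^2)$ batches in expectation. Put $w=1+D/h^2$ if confirmation is reached, and $w=0$ otherwise. Then $w\lesssim R$, so $\E w\lesssim1$.

For the remaining parts, condition on $\theta$ and on a screening stage that leads to confirmation. Write $\E'$ for the conditional expectation. Imagine that all confirmation steps $k\ge1$ are run, independently of each other and of $V'$. By Lemma~\ref{lem:est}(b), their costs satisfy
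\begin{equation}\label{eq:Nk}
(\E'N_k^2)^{1/2}\lesssim s^2k^6w .
\end{equation}

\paragraph{Part (b).}
If $u\le0$, acceptance requires step $k^*$ to be inaccurate. Given $V'$, this has probability at most $\eta^{s+k^*}\le\eta(1+V'/h^2)/K$. Averaging over $V'$ gives $O(\eta w/K)$, and $\E w\lesssim1$.

\paragraph{Part (c).}
Suppose that the first rejection occurs at step $k\ge2$. By Eq.~(\ref{eq:bands}), step $k-1$ or step $k$ is inaccurate. So for every $k\ge1$, the first rejection occurs at step $k$ with probability $O(4^{-k})$. By Cauchy--Schwarz and Eq.~(\ref{eq:Nk}), the expected confirmation cost on the event of rejection is $O(\sum_ks^2k^7w2^{-k})=O(s^2w)$. Averaging and adding the screening cost proves (c).

\paragraph{Part (d).}
Let $B\le\sum_{k\le k^*}N_k$ be the cost of the confirmation steps. We have $(k^*)^{14}\lesssim1+K/(1+V'/h^2)$, and
\[
\E'\frac1{1+V'/h^2}\le\min\{1,\ h^2\,\E[1/V']\}\lesssim\frac1w .
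\]
Eq.~(\ref{eq:Nk}) therefore gives $\E'B^2\lesssim s^4w^2\,\E'(k^*)^{14}\lesssim s^4(w^2+Kw)$. Set $N''=B\,\ind\{w\le K\}$ and $N'=N-N''$. Then $\E[(N'')^2]\lesssim s^4K\,\E w\lesssim s^4K$. When $w>K$ we have $\E'B\lesssim s^2w$, so $\E N'\lesssim s^2$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{Upper Bound}

We analyze one trial of Algorithm~\ref{alg:cuts}. For the analysis, run every test to completion and continue the random draws beyond $t=6K$. Neither change affects the outcome of a real challenge.

\paragraph{Step 1: challenges rarely succeed.}
Let $a_s(j)$ be the probability that test $s$ accepts arm $j$, given $(p_s,\theta_s)$. Put
\[
\pi_r(j)=\prod_{s\le r}a_s(j),\qquad m_r=\frac1K\sum_j\pi_r(j).
\]
Thus $m_r$ is the success probability of a random challenge against $r$ cuts. (If $m_r=0$, set all later terms to zero.) Given these cuts, the next pivot has law proportional to $\pi_r$.

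Let $j$ and $p$ be independent with this law. Since $u_\theta\le u_0$ and $u_0$ is odd, $u_\theta((\mu_j-\mu_p)/\varepsilon)>0$ with probability at most $1/2$. Otherwise, the test accepts with probability at most $1/4$, by Lemma~\ref{lem:test}(a). Hence
\begin{equation}\label{eq:mass}
\E[m_{r+1}\mid\text{the first $r$ cuts}]\le\tfrac58m_r .
\end{equation}
Let $U_t$ be the current value of $m$ after $t$ draws, and let $z_t=\E U_t$. Draw $t+1$ adds a cut with probability $U_t$. By Eq.~(\ref{eq:mass}) and Jensen's inequality, $z_{t+1}\le z_t-\frac38z_t^2$. So $1/z_{t+1}\ge1/z_t+3/8$, and $z_t\le3/(t+1)$.

The expected number of successes in the sweep is $Kz_{6K}\le1/2$. Each trial therefore stops the algorithm with probability at least $1/2$.

\paragraph{Step 2: each aperture is fresh.}
Fix $t$ and consider the challenge by the $t$th drawn arm $J$. Let $E_s$ be the event that cut $s$ exists before this challenge and that tests $1,\dots,s-1$ accept $J$. By Eq.~(\ref{eq:mass}),
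\[
\Prob(E_s)\le\E m_{s-1}\le(5/8)^{s-1}.
\]
The event $E_s$ is determined by the history before $\theta_s$ is drawn, by $J$, and by the fresh samples of the first $s-1$ tests. So, given $E_s$, $J$ and $p_s$, the aperture $\theta_s$ is still uniform. Parts (b)--(d) of Lemma~\ref{lem:test} thus apply to test $s$ conditionally on $E_s$.

\paragraph{Step 3: sample complexity.}
Let $N_s$ be the number of batches in the completed test $s$. If the challenge fails, let $s$ be the smallest index whose completed test rejects. Then $E_s$ holds, and the challenge ends by tick $s^2N_s$. It uses at most $\sum_{s'}s^2N_s/s'^2\le2s^2N_s$ batches. By Lemma~\ref{lem:test}(c), the expected cost on failure is $O(\sum_ss^4(5/8)^s)=O(1)$.

The challenge succeeds with probability $z_{t-1}\le3/t$, and then costs $\sum_sN_s\ind_{E_s}$. By Lemma~\ref{lem:test}(d) and Cauchy--Schwarz, the expected cost on success is at most
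\[
\sum_s\Big(\E[N_s'\ind_{E_s}]+\sqrt{\E[(N_s'')^2\ind_{E_s}]\cdot3/t}\,\Big)\lesssim1+\sqrt{K/t}.
\]
Summing over $t\le6K$ gives $O(K)$ batches. The expected cost of the sweep is $K$ times that of the hypothetical challenge $t=6K+1$, which is again $O(K)$. Trials are independent and their expected number is at most two. So $\E\tau\lesssim Kn_0$.

\paragraph{Step 4: correctness.}
Call a pivot \emph{false} if it has $u\le0$ with respect to an earlier cut. By Step~2 and Lemma~\ref{lem:test}(b), a trial contains a false pivot with probability at most
\[
6K\sum_s(5/8)^{s-1}\,O(\eta/K)=O(\eta).
\]
Suppose that there is none. Then the last pivot $p$ has $u\ge0$ with respect to every cut, including its own. If $p$ is not $\varepsilon$-optimal, fix an arm $j$ with $\mu_j\ge\mu_p$ and $\|\mu_j-\mu_p\|\ge\varepsilon$. By Eq.~(\ref{eq:u}), $j$ has $u\ge1/4$ with respect to every cut. Its challenge in the sweep fails with probability at most $\sum_s\eta^s\le2\eta$.

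So each trial returns a wrong arm with probability $O(\eta)$, and hence so does the algorithm. For a small enough universal $c_0$, this probability is at most $\delta$. Since $\ell\asymp L$, the upper bound follows.

\subsection{Lower Bound}\label{app:lower}

Let $\Prob_0$ be the law of a PAC algorithm when all means are zero. We may assume $\E_0\tau<\infty$. At least $K-1$ arms are returned with $\Prob_0$-probability at most $1/2$. Fix such an arm $j$, let $N_j$ be its number of pulls, and put $n=\lfloor4\E_0N_j\rfloor$. Let $E$ be the event that the algorithm stops with $N_j\le n$ and does not return $j$. Markov's inequality gives $\Prob_0(E)\ge1/4$.

Now replace $\mu_j$ by a random vector $v\ge0$ with $\Prob(\|v\|<\varepsilon)\le\delta$. When $\|v\|\ge\varepsilon$, only $j$ is $\varepsilon$-optimal. So $E$ has probability at most $2\delta$ under the mixture. The event $E$ depends on the rewards of arm $j$ only through the first $n$ of them. Let $\mathrm{KL}$ be the divergence from their null law to their mixture law. Data processing gives
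\begin{equation}\label{eq:kl}
\mathrm{KL}\ge\kl(1/4,2\delta)\ge\kappa L
\end{equation}
for a universal $\kappa\in(0,1)$, where $\kl$ is the binary relative entropy. Taking $v=\varepsilon e_1$ gives $n\varepsilon^2/2\ge\kappa L$. In particular, $n\ge1$.

If $M<512L/\kappa$, then $\sqrt{ML}\lesssim L$ and this bound suffices. Otherwise, let $\rho=\sqrt{\kappa L/(8M)}$, so that $\rho\le1/2$ and $M\rho\ge8L$. Let $v_m=B_m/\sqrt n$, with independent $B_m\sim\mathrm{Bernoulli}(\rho)$. The sample mean is a sufficient statistic. Bounding relative entropy by $\chi^2$ divergence gives
\[
\mathrm{KL}\le M\,\chi^2\big(\mathcal N(0,1)\,\big\|\,(1-\rho)\mathcal N(0,1)+\rho\,\mathcal N(1,1)\big)\le\frac{M\rho^2(e-1)}{1-\rho}\le\frac{\kappa L}2 .
\]
Also, $\Prob(\sum_mB_m<M\rho/2)\le e^{-M\rho/8}\le\delta$. If $M\rho/(2n)\ge\varepsilon^2$, this prior would contradict Eq.~(\ref{eq:kl}). Hence $n\gtrsim\sqrt{ML}/\varepsilon^2$.

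Summing $\E_0N_j\ge n/4$ over the $K-1$ arms proves the bound. Every instance used here is totally ordered by coordinatewise $\le$. \qed

\section{Proof of Proposition~\ref{prop:coord}}

\paragraph{Lower bound.}
Apply the argument leading to Eq.~(\ref{eq:kl}) to the pulls of objective $m$ of arm $j$, with $v=\varepsilon e_m$. Each of $(K-1)M$ arm--objective pairs needs $\Omega(L/\varepsilon^2)$ expected pulls under $\Prob_0$.

\paragraph{Upper bound.}
We keep Algorithm~\ref{alg:cuts} and reimplement Lemma~\ref{lem:est}. Let $l^*=\lceil\log_2M\rceil$. For $0\le l\le l^*$, a level-$l$ measurement of objective $m$ uses $2^l\lceil2/\varepsilon^2\rceil$ pulls of each of the two arms. It yields $X\sim\mathcal N(x_m,\sigma_l^2)$ with $\sigma_l^2\le2^{-l}$. Define $u_\theta$ with $\sigma=\sigma_{l^*}$. Eq.~(\ref{eq:u}) holds for every $\sigma$.

Let $f(y)$ be either $y|y|-\theta y^2$ or $y^2$. Let $\gamma=A\sqrt{\log(2M)}$, with $A$ a large universal constant. Put $G_l=f(X)\ind\{|X|>\gamma\sigma_l\}$ for $l<l^*$, and $G_{l^*}=f(X)$. We claim that
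\begin{equation}\label{eq:mlmc}
\E\big(G_l-f(x_m)\big)^2\lesssim2^{-l}\big(\gamma^2x_m^2+1/M\big).
\end{equation}
We always have $\E(f(X)-f(x_m))^2\lesssim\sigma_l^2x_m^2+\sigma_l^4$, which settles $l=l^*$. For $l<l^*$ there are two cases.
\begin{itemize}
\item If $|x_m|\ge\gamma\sigma_l/2$, thresholding changes $f(X)$ by $O(\gamma^2\sigma_l^2)$, and $\gamma^4\sigma_l^4\lesssim\gamma^2\sigma_l^2x_m^2$.
\item Otherwise $f(x_m)^2\lesssim\gamma^2\sigma_l^2x_m^2$, and $\E G_l^2\lesssim\sigma_l^4\,\E[Z^4\ind\{|Z|>\gamma/2\}]\lesssim\sigma_l^4/M$ for a standard normal $Z$.
\end{itemize}

Sum $G_0$ over all objectives. For each $l\ge1$, add $M$ times the average of $G_l-G_{l-1}$ over $\lceil M2^{-l}\rceil$ independent uniform objectives, using fresh measurements. By telescoping, the result has mean $\sum_m\E f(x_m+\sigma Z)$. By Eq.~(\ref{eq:mlmc}), each level contributes variance $O(\gamma^2D)$. Each level costs $O(M/\varepsilon^2)$ pulls. Average $O(\log^2(2M))$ repetitions and add the known constant $\theta M\sigma^2$ or $-M\sigma^2$. This gives estimators $Y$ and $Q$ with means $u$ and $D-1$ and variances at most $D$. They cost $O(M\varepsilon^{-2}\log^3(2M))$ pulls.

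A batch now consists of $\lceil\ell\rceil$ copies of $(Y,Q)$. \textsc{Scale} returns $1+|Q|$, and Chebyshev's inequality gives Lemma~\ref{lem:est}(a). For $\textsc{Est}(h,\lambda)$, let $\tilde Q$ be the median of $\lceil A\lambda\ell\rceil$ copies of $Q$, and put $W=2|\tilde Q|+6$. With probability at least $1-\eta^\lambda/2$ we have $|\tilde Q-(D-1)|\le2\sqrt D$, and hence $W\ge D$. Also $\E W^2\lesssim D^2$, since $|\tilde Q|$ is at most twice the average of the copies of $|Q|$. Return the median of $\lceil A\lambda\ell\rceil$ averages, each of $\lceil4W/h^2\rceil$ copies of $Y$.

This gives Lemma~\ref{lem:est}(b) with cost $O(\lambda+\lambda D/h^2)$. The extra additive $\lambda$ is absorbed by Eq.~(\ref{eq:Nk}). In screening, it adds $O(s\,\E\log^2(2V))=O(s\log^2(2D))$ batches. The error bounds are unchanged. Since $D\le1+M/\varepsilon^2$, the algorithm uses $O(K\log^2(2M/\varepsilon))$ batches in expectation. \qed

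\section{Proof of Proposition~\ref{prop:fixed}}

Let $N$ be the total number of pulls, and let $k=\min\{\lfloor K/2\rfloor,M\}\ge2$. Each of the $k$ least pulled arms receives at most $2N/K$ pulls. On these arms and the first $k$ objectives, place the $k$-arm instance of Eq.~(\ref{eq:saw}), multiplied by $2\varepsilon$. Set their other objectives to zero. Give all remaining arms the mean $-\varepsilon\mathbf1$, so that they are not $\varepsilon$-optimal.

Some arm $i$ of the cycle is returned with probability at least $(1-\delta)/k\ge1/K$. Raise its successor by $2\varepsilon/k$ on the $k-1$ objectives where it trails $i$. The successor now dominates $i$ at distance $2\varepsilon(1-1/k)\ge\varepsilon$. So $i$ is returned with probability at most $\delta$ on the modified instance.

The shift has squared norm at most $4\varepsilon^2/k$. Under the modified instance, the likelihood ratio of the original instance therefore has second moment at most $\exp(8N\varepsilon^2/(Kk))$. Cauchy--Schwarz gives
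\[
K^{-2}\le\delta\exp\big(8N\varepsilon^2/(Kk)\big).
\]
Since $L\ge4\log K$, we conclude that $N\ge KkL/(16\varepsilon^2)$. \qed

\end{document}
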